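\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Regret of Survival Bandits:\\ An Elementary Proof under the Cox PH Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cox proportional hazards (Cox PH) model allows treatments to be chosen sequentially from censored outcomes that are still being collected. For this setting, Xu, Lu and Song gave a regret bound of order $\tilde O(d\sqrt T)$ for epsilon-greedy, upper confidence bound and Thompson sampling algorithms, assuming that information grows linearly. We give a short, self-contained proof of their theorem, with explicit constants and the rate $O(d\sqrt T\log T)$ for all three algorithms. Because risk sets are nested, summation by parts controls the score and the information matrix through one scalar residual process. One deterministic inequality for the partial likelihood then handles the three algorithms. The proof needs no martingale approximation of the score, no confidence ellipsoid and no Bernstein--von Mises theorem.
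\end{abstract}

\noindent\textbf{Keywords:} Survival Analysis $\cdot$ Contextual Bandits $\cdot$ Cox PH $\cdot$ Staggered Entry $\cdot$ Summation by Parts

\section{Introduction}

Many treatments are judged by the time until an event, such as a relapse or the loss of a customer. The Cox PH model \citep{cox} relates this time to covariates while leaving the baseline hazard unspecified. Its coefficients are estimated by comparing each subject who fails with the \emph{risk set}, the subjects known to have survived equally long.

Suppose that a trial enrolls patients one at a time and treats each according to the current fit. A patient enrolled today may later join the risk set of a failure recorded last year, and that failure may have influenced the new patient's treatment. The score is then in general not a martingale, either in calendar time or in time since entry.

\citet{xls} formulated this situation as a contextual bandit. Their main theorem (Theorem~5.2 there) bounds the regret of Epsilon-Greedy (EG), Upper Confidence Bound (UCB) and Thompson Sampling (TS) by $\tilde O(d\sqrt T)$, for $T$ rounds and $d$ features. Their proof, the only one we know, has three layers. First, the score is approximated by a martingale through a theorem of \citet{ss}. Second, a Taylor expansion and the method of mixtures \citep{aps} give a confidence ellipsoid. Third, each algorithm receives its own regret analysis, with the Bernstein--von Mises theorem and a chi-square tail bound for TS. Several of these steps are asymptotic, and the first uses a result proved for independent subjects.

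We replace this argument as follows.

\textbf{Two first-moment bounds in place of a confidence ellipsoid.} It suffices to show that the score and the error in the information matrix both have expected norm $O(\sqrt t\log T)$ at round $t$, with no dependence on $d$. We prove this for every allocation rule, using only discrete-time martingales and summation by parts.

\textbf{One inequality for three algorithms.} Acting greedily on a coefficient vector $b$ costs at most $1-e^{-2L\|b-\beta\|}$, where $\beta$ is the true vector and $L$ bounds the features. The same expression appears when the Hessian of the log partial likelihood is integrated along a ray from $\beta$. This gives the regret directly, without a Taylor remainder or a preliminary consistency argument.

\textbf{A finite-sample form of the theorem.} We keep the algorithms and their tuning, and the features may be adversarial. The rate $O(d\sqrt T\log T)$ equals the one derived by \citet{xls} for EG and UCB, and is smaller by $\sqrt{\log T}$ for TS. Their information condition involves a population mean, whose meaning under adaptive allocation we make precise in Section~\ref{sec:theory}.

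\section{Related Work}
The proof draws on three lines of research. We cite them for their ideas and prove what we use.

\paragraph{Cox Regression with Staggered Entry}
\citet{ss} and \citet{bgy} developed the asymptotic theory for independent subjects. Closest to our Appendix~\ref{app:one} is \citet{lxy}, who allow outcome-dependent allocation. They observe that the residuals form a martingale in the order of entry, and they integrate by parts to handle the risk-set mean. We use both ideas. Their results are limit theorems that require the risk-set moments to have deterministic limits, whereas we need bounds at each round without such limits. The logarithmic bound on the total variation of a risk-set average is familiar from censored rank regression; see, for example, \citet{ying}.

\paragraph{Finite-Sample Tools}
The comparison of Cox Hessians at two parameter values goes back to \citet{hp} and was sharpened in Lemma~3.2 of \citet{huang}. Integrating such a comparison along a ray is the method of \citet{bach} for logistic regression. Exponential martingales on a grid were used by \citet{mh} to control distribution functions of dependent data. The integration by parts that we apply to the posterior is a standard way to bound moments of a log-concave density.

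\paragraph{Bandits with Growing Information or Survival Outcomes}
It is known that growth of the smallest eigenvalue of the design simplifies regret analysis \citep[Theorem~4]{llz} and can make exploration unnecessary \citep{bbk}. We follow this principle. Other bandit algorithms based on the Cox model appear in \citet{ww} and \citet{abs}, while \citet{cp} use the Kaplan--Meier estimator for arms without covariates.

\section{Cox PH Model with Staggered Entry}\label{sec:model}

Subjects enter at exogenous times $\tau_1\le\dots\le\tau_T$. Subject $i$ has features $X_i\in\mathbb R^d$, a follow-up length $C_i$ and an event time $Y_i$. Let $\HH_i$ be generated by the entry times and by all variables of subjects $1,\dots,i-1$, including outcomes not yet observed. The model is
\begin{equation}\label{eq:model}
\PP(Y_i>s\mid \HH_i,X_i,C_i)=S(s\mid X_i)=e^{-w_i\Lambda_0(s)},\qquad w_i=e^{X_i^\top\beta},
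\end{equation}
where $\Lambda_0:[0,\infty)\to[0,\infty]$ is continuous and nondecreasing, with $\Lambda_0(0)=0$. The pair $(X_i,C_i)$ may depend on the past in any way.

Fix a round $t$. We omit it from most of the notation. At time $\tau_t$, subject $i\le t$ has been observed for
\[
R_i=Y_i\wedge C_i\wedge(\tau_t-\tau_i),
\]
and the risk set at survival time $s>0$ is $\mathcal R(s)=\{i\le t:R_i\ge s\}$. Let $N_i$ be the unit mass at $R_i$ if $R_i=Y_i$, and the zero measure otherwise. Define
\[
A_i(ds)=w_i\one\{R_i\ge s\}\,\Lambda_0(ds),\qquad M_i=N_i-A_i,
\]
and let $N,A,M$ be the sums of these measures over $i\le t$. Integrals against them are over $(0,\infty)$, and $M(s,\infty)$ denotes the mass of the interval $(s,\infty)$.

The log partial likelihood is
\[
l_t(b)=\sum_{i\le t}\int\Big\{X_i^\top b-\log\sum_{j\in\mathcal R(s)}e^{X_j^\top b}\Big\}N_i(ds).
\]
Let $\bar X(s;b)$ and $V(s;b)$ be the mean and covariance of the features in $\mathcal R(s)$ under weights proportional to $e^{X_j^\top b}$. Both are zero if $\mathcal R(s)$ is empty, and we omit $b$ when $b=\beta$. The score and the observed information are
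\[
U_t=\nabla l_t(\beta)=\sum_{i\le t}\int(X_i-\bar X)\,dN_i,\qquad
I_t(b)=-\nabla^2l_t(b)=\int V(s;b)\,N(ds),\qquad I_t=I_t(\beta).
\]
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $v^{\otimes2}=vv^\top$.

\section{Online Survival Bandits}

In round $t$ the learner sees a feature vector $X_t(a)$ for each of $K$ actions. It chooses $a_t$, and the new subject has $X_t=X_t(a_t)$. We recall the algorithms of \citet{xls}.

\subsection{Pure Exploitation}
Let $\hat\beta_t$ solve $\nabla l_t(b)=0$. Since survival decreases with $X^\top\beta$, we call an action \emph{greedy for $b$} in round $t+1$ if it minimizes $X_{t+1}(a)^\top b$. Pure exploitation is greedy for $\hat\beta_t$.

\subsection{Exploration}
The three rules choose $a_{t+1}$ as follows.

\textbf{EG.} With probability $\epsilon_{t+1}$ choose uniformly, and otherwise be greedy for $\hat\beta_t$. The tuning is $\epsilon_t=\min\{1,c/t\}$ for a constant $c$.

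\textbf{UCB.} Minimize $X_{t+1}(a)^\top\hat\beta_t-\alpha_{t+1}\{X_{t+1}(a)^\top I_t(\hat\beta_t)^{-1}X_{t+1}(a)\}^{1/2}$. The tuning is $0\le\alpha_t=O(\sqrt{d\log T})$.

\textbf{TS.} Be greedy for a draw from the posterior density $\pi_t\propto e^{l_t}\pi$, where the prior $\pi$ is $\mathcal N(\mu_0,\Sigma_0)$. The draw may also come from the Laplace approximation to $\pi_t$.

When a rule is undefined, for instance because $\hat\beta_t$ does not exist, any action is allowed.

\section{Theory}\label{sec:theory}

Let $a_t^*$ be greedy for $\beta$. For a target time $\tau_0$ and a Lipschitz function $f$, the regret is
\[
\mathrm{Regret}(T)=\sum_{t=1}^T\E\big[f(S(\tau_0\mid X_t(a_t^*)))-f(S(\tau_0\mid X_t(a_t)))\big].
\]
We scale $f$ to have Lipschitz constant at most one. Our bound does not depend on $\tau_0$, so integrating over the target time also covers restricted mean survival.

The information condition of \citet{xls} concerns the matrix
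\[
\tilde I_t=\sum_{i\le t}\int\{X_i-\mu(s)\}^{\otimes2}A_i(ds),
\]
where $\mu(s)$ is the population counterpart of $\bar X(s)$. They write it for a generic subject as
\begin{equation}\label{eq:mu0}
\E\big[Xe^{X^\top\beta};\,Y\wedge C\ge s\big]\big/\,\E\big[e^{X^\top\beta};\,Y\wedge C\ge s\big].
\end{equation}
Adaptively treated subjects need not share a law, so the expectation must be specified. We average over the enrolled subjects, each with its own law given the past:
\begin{equation}\label{eq:mu}
\mu(s)=\frac{\sum_{i\le t}\E[X_iw_i\one\{R_i\ge s\}\mid\HH_i]}{\sum_{i\le t}\E[w_i\one\{R_i\ge s\}\mid\HH_i]}.
\end{equation}
Here we use regular conditional distributions and set $0/0=0$. This definition places no restriction on the features. For i.i.d.\ subjects it equals \eqref{eq:mu0} wherever the risk set can be nonempty. Appendix~\ref{app:assump} treats other readings of \eqref{eq:mu0}.

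\begin{assumption}\label{as} (Boundedness and Information Growth)
\begin{itemize}
\item[a.] $\|X_t(a)\|\le L$ for all $t$ and $a$.
\item[b.] The event times are bounded by a constant.
\item[c.] For some $\kappa>0$, $\lmin(\tilde I_t)\ge\kappa t/d$, in the sense that the expected number of exceptions,
\[
\nu_T=\sum_{t\le T}\PP\{\lmin(\tilde I_t)<\kappa t/d\},
\]
is $O(d\sqrt T\log T)$.
\end{itemize}
\end{assumption}

This is Assumption~1 of \citet{xls}, with part c weakened to allow exceptions. Some are unavoidable: $\tilde I_1=0$, and at a later round all subjects may have failed almost immediately. Part b is listed only for comparison and is never used.

Let $B$ be any bound on $|X_t(a)^\top\beta|$, such as $L\|\beta\|$, and put
\[
h=1+2B+\log T,\qquad \rho=h\sqrt{1+B}.
\]
The first theorem contains everything we need to know about the outcomes.

\begin{theorem}\label{thm:one} (Score and Information)
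Under Assumption~\ref{as}.a, for every allocation rule and every round $t$ with $4h^2\le t\le T$,
\[
\E\|U_t\|\le13L\rho\sqrt t,\qquad \E\|I_t-\tilde I_t\|\le32L^2\rho\sqrt t.
\]
\end{theorem}

Its proof is in Appendix~\ref{app:one}. For the main theorem, let $q=(\beta-\mu_0)^\top\Sigma_0^{-1}(\beta-\mu_0)$ and
\[
\gamma=0\ \text{ for EG},\qquad \gamma=\max_{t\le T}\alpha_t\ \text{ for UCB},\qquad \gamma=2\sqrt d+\sqrt q\ \text{ for TS}.
\]
Set $\epsilon_t=0$ for UCB and TS.

\begin{theorem}\label{thm:two} (Regret Bound)
Under Assumption~\ref{as}, each of EG, UCB and TS satisfies
\[
\mathrm{Regret}(T)=O(d\sqrt T\log T).
\]
More precisely, under Assumption~\ref{as}.a alone, for every $\kappa>0$,
\begin{equation}\label{eq:main}
\mathrm{Regret}(T)\le\frac{232L^2\rho}{\kappa}\,d\sqrt T+\frac{3L\gamma}{\sqrt\kappa}\sqrt{dT}+\sum_{t\le T}\epsilon_t+5h^2+\nu_T.
\end{equation}
\end{theorem}

\noindent\textbf{Remark.}
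The $O(\cdot)$ treats $L,\kappa,B,q$ and the tuning constants as fixed. The original statement does not track the dependence on $\beta$ or on the prior; \eqref{eq:main} shows that it is polynomial in $B$ and $q$. The baseline hazard, the censoring and the entry times enter only through $\nu_T$. The proof is in Appendix~\ref{app:two}.

\section{Summary and Future Work}
The regret theorem of \citet{xls} follows from two first-moment bounds and the curvature of the partial likelihood. We bypass their confidence ellipsoid and do not reprove it, nor do we treat their extension to sublinear information growth. Since \eqref{eq:main} also holds with $\epsilon_t=0$, pure exploitation attains the same rate whenever it satisfies Assumption~\ref{as}.c. It would be useful to know when exploration itself guarantees enough information.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

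\section{Discussion of Assumption \ref{as}.c}\label{app:assump}
This section concerns only the reading of \eqref{eq:mu0}. The proofs do not depend on it.

\subsection{Other Centerings}
Let $\tilde I_t'$ be defined with another function $\mu'$ in place of $\mu$. If \eqref{eq:mu0} is read as an empirical average, then $\mu'=\bar X$. The mean minimizes the second moment, so $\tilde I_t'\preceq\tilde I_t$, and the condition for $\tilde I_t'$ implies Assumption~\ref{as}.c.

More generally, Appendix~\ref{app:two} uses Assumption~\ref{as}.c only to obtain $\lmin(I_t)\ge\kappa t/(2d)$. Hence \eqref{eq:main} holds for any $\mu'$, with $\nu_T$ the expected number of rounds that violate
\[
\lmin(\tilde I_t')\ge\kappa t/d\qquad\text{or}\qquad\|I_t-\tilde I_t'\|\le\kappa t/(2d).
\]
For comparison, the original proof takes the last norm to be $o_p(1)$. For the centering \eqref{eq:mu}, Theorem~\ref{thm:one} proves the closeness that is needed.

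\subsection{Why Marginal Expectations Do Not Suffice}
The theorem would be false for dependent subjects if \eqref{eq:mu0} were read as a marginal expectation. Take $d=L=\beta=\tau_0=C_i=1$, $K=2$, $f(z)=z$, $T=2n$ and $\tau_i=\min\{i,n+1\}$. Let $\Lambda_0(s)=s$ on $[0,1]$ and $\Lambda_0(2)=\infty$. Toss one fair sign $\sigma$. For $i\le n$ both actions have feature $\sigma$, and for $i>n$ the two features are $\pm1$.

Only the first $n$ subjects ever have $R_i>0$, so every $l_t$ is constant. TS with prior $\mathcal N(0,1)$ therefore errs with probability $1/2$ in each of the last $n$ rounds, and its regret is linear.

However, each $X_i$ is marginally a fair sign. Thus \eqref{eq:mu0} gives one function $\mu'$ for all subjects, with $|\mu'|\le1-c$ on $[0,1]$ for an absolute constant $c>0$. Then
\[
\tilde I_t'\ge c^2\sum_{i\le(t-1)\wedge n}(E_i\wedge e^{-1}),
\]
where the $E_i=w_i\Lambda_0(Y_i)$ are independent standard exponentials. For $t\ge2$ the sum has at least $t/2$ terms. By Hoeffding's inequality, for a small absolute $\kappa$, the bound $\tilde I_t'\ge\kappa t$ fails in only $O(1)$ rounds on average.

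\section{Proof of Theorem \ref{thm:one}}\label{app:one}

By the definition of the weighted mean, $\sum_i(X_i-\bar X)\,dA_i=0$ and $\sum_i(X_i-\mu)^{\otimes2}dA_i=\{V+(\bar X-\mu)^{\otimes2}\}\,dA$. Therefore
\begin{equation}\label{eq:split}
U_t=\sum_{i\le t}X_iM_i(0,\infty)-\int\bar X\,dM,\qquad
I_t-\tilde I_t=\int V\,dM-\int(\bar X-\mu)^{\otimes2}dA.
\end{equation}

We start with one subject. Condition on $\HH_i,X_i,C_i$ and on $R_i>s$. By \eqref{eq:model} and lack of memory, $(N_i(s,\infty),A_i(s,\infty))$ has the law of $(\one\{E\le c\},E\wedge c)$, for a standard exponential $E$ and some $c\in[0,\infty]$. On $R_i\le s$ the pair is zero. Direct integration shows that $\one\{E\le c\}-E\wedge c$ has mean zero and variance $1-e^{-c}$, and that for $v>-1$,
\[
\E\big[(1+v)^{\one\{E\le c\}}e^{-v(E\wedge c)}\big]=\int_0^c(1+v)e^{-(1+v)z}dz+e^{-(1+v)c}=1.
\]
Now condition successively in the order of entry. The vectors $X_iM_i(0,\infty)$ are martingale differences, hence orthogonal, so
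\begin{equation}\label{eq:first}
\E\Big\|\sum_{i\le t}X_iM_i(0,\infty)\Big\|\le L\sqrt t.
\end{equation}
Likewise $\E[(1+v)^{N(s,\infty)}e^{-vA(s,\infty)}]=1$. For $|v|\le1/2$ we have $\log(1+v)\ge v-v^2$, and thus
\begin{equation}\label{eq:exp}
\E e^{F_v(s)}\le1,\qquad\text{where }F_v(s)=vM(s,\infty)-v^2N(s,\infty).
\end{equation}
Steps 1 and 2 bound the two integrals against $M$ in \eqref{eq:split}, and Step 3 bounds the remaining integral.

\medskip
\textbf{Step 1.} Bound the scalar residual uniformly in $s$.

Put $u=h/\sqrt{(1+B)t}\le1/2$ and $G=\sup_{s\ge0}\max\{F_u(s),F_{-u}(s)\}\ge0$. By definition,
\begin{equation}\label{eq:tail}
|M(s,\infty)|\le G/u+uN(s,\infty)\qquad\text{for all }s\ge0.
\end{equation}
We claim that $\E G\le4h$. Let $m=\lceil t^2e^{2B}\rceil$, let $s_j=\inf\{s:\Lambda_0(s)\ge j/(te^B)\}$ for $0\le j\le m$, with $\inf\emptyset=\infty$, and let $s_{m+1}=\infty$. Since $\sum_iw_i\le te^B$, each cell $(s_j,s_{j+1}]$ with $j<m$ has $A$-mass at most one. For the last cell, $w_i\ge e^{-B}$ gives
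\[
\E A(s_m,\infty)=\E N(s_m,\infty)\le te^{-t}\le1.
\]
For $s\in[s_j,s_{j+1}]$, monotonicity of $N(s,\infty)$ and $A(s,\infty)$ gives
\[
F_u(s)\le F_u(s_j)+uA(s_j,s_{j+1}],\qquad F_{-u}(s)\le F_{-u}(s_{j+1})+uA(s_j,s_{j+1}].
\]
By \eqref{eq:exp} and Jensen's inequality, the maximum of the $2m+4$ variables $F_{\pm u}(s_j)$ has mean at most $\log(2m+4)$. Hence $\E G\le\log(8t^2e^{2B})+2u\le4h$.

\medskip
\textbf{Step 2.} Sum by parts over the nested risk sets.

Order the subjects so that $R_{(1)}\ge\dots\ge R_{(t)}$, and set $R_{(t+1)}=0$. On $(R_{(k+1)},R_{(k)}]$ the risk set consists of the first $k$ subjects in this order. Let $W_k$, $\bar X_k$ and $V_k$ be their total weight, weighted mean and weighted covariance. With $p_k=w_{(k)}/W_k$ and $D_k=X_{(k)}-\bar X_{k-1}$, we have for $k\ge2$
\[
\bar X_k-\bar X_{k-1}=p_kD_k,\qquad V_k-V_{k-1}=p_k\{(1-p_k)D_k^{\otimes2}-V_{k-1}\}.
\]
The first increment has norm at most $2Lp_k$. The second has norm at most $4L^2p_k$, since both matrices in the braces are positive semidefinite with norm at most $4L^2$.

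Write $H_k=M(R_{(k)},\infty)$, so that $H_1=0$. For $g=\bar X$ or $g=V$,
\[
\int g\,dM=\sum_{k=1}^tg_k(H_{k+1}-H_k)=g_tH_{t+1}-\sum_{k=2}^t(g_k-g_{k-1})H_k.
\]
This identity holds pathwise, so $g$ need not be predictable. It gives
\begin{equation}\label{eq:abel}
\Big\|\int\bar X\,dM\Big\|\le2LZ,\qquad\Big\|\int V\,dM\Big\|\le4L^2Z,\qquad Z=|H_{t+1}|+\sum_{k=2}^tp_k|H_k|.
\end{equation}
Since $p_k=1-W_{k-1}/W_k\le\log(W_k/W_{k-1})$, we have $\sum_{k>j}p_k\le\log(W_t/W_j)\le2B+\log(t/j)$. Taking $j=1$, and then summing over $1\le j\le t$ with $t^t/t!\le e^t$, we obtain
\[
1+\sum_{k=2}^tp_k\le h,\qquad\sum_{k=2}^t(k-1)p_k\le(2B+1)t.
\]
At most $k-1$ events lie beyond $R_{(k)}$, so \eqref{eq:tail} gives $|H_k|\le G/u+u(k-1)$. Consequently,
\begin{equation}\label{eq:Z}
\E Z\le h\,\E G/u+2(1+B)ut\le6\rho\sqrt t.
\end{equation}

\medskip
\textbf{Step 3.} Compare $\bar X$ with $\mu$.

Fix $s$ and let $y_i=w_i\one\{R_i\ge s\}$. By \eqref{eq:mu},
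\[
\Big(\sum_iy_i\Big)\{\bar X(s)-\mu(s)\}=\sum_i\big(X_iy_i-\E[X_iy_i\mid\HH_i]\big)-\mu(s)\sum_i\big(y_i-\E[y_i\mid\HH_i]\big).
\]
Both sums on the right have orthogonal terms, and $\|\mu(s)\|\le L$. Moreover, \eqref{eq:model} gives $\E y_i^2\le\psi(\Lambda_0(s))^2$, where
\[
\psi(z)=\max_{e^{-B}\le w\le e^B}we^{-wz/2}.
\]
The left side thus has expected norm at most $2L\sqrt t\,\psi(\Lambda_0(s))$. The maximizing $w$ is $e^B$, $2/z$ and $e^{-B}$ on the three intervals separated by $z=2e^{-B}$ and $z=2e^B$, so $\int_0^\infty\psi=2+4B/e\le2\rho$. Since $dA=(\sum_iy_i)\,d\Lambda_0$ and $\|\bar X-\mu\|\le2L$,
\begin{equation}\label{eq:center}
\E\int\|\bar X-\mu\|^2dA\le2L\cdot2L\sqrt t\int_0^\infty\psi(z)\,dz\le8L^2\rho\sqrt t.
\end{equation}

\medskip
\textbf{Step 4.} Summary.

Insert \eqref{eq:first}, \eqref{eq:abel}, \eqref{eq:Z} and \eqref{eq:center} into \eqref{eq:split}. As $\rho\ge1$, this gives $\E\|U_t\|\le(1+12)L\rho\sqrt t$ and $\E\|I_t-\tilde I_t\|\le(24+8)L^2\rho\sqrt t$. \hfill$\square$

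\section{Proof of Theorem \ref{thm:two}}\label{app:two}

Consider round $t+1$. Let $\Delta=\{X_{t+1}(a_{t+1})-X_{t+1}(a_{t+1}^*)\}^\top\beta\ge0$, and let $p$ be the optimal survival probability. The regret in this round is at most $r_{t+1}:=p-p^{c}\in[0,1]$, where $c=e^\Delta$. Young's inequality $p\le p^c/c+1-1/c$ gives $r_{t+1}\le1-e^{-\Delta}$. Define
\[
x(b)=2L\|b-\beta\|,\qquad\phi(b)=1-e^{-x(b)}\le x(b).
\]
An action greedy for $b$ has $\Delta\le x(b)$. Also, for any $y\ge0$,
\begin{equation}\label{eq:loss}
\Delta\le x(b)+y\quad\Longrightarrow\quad r_{t+1}\le\phi(b)+e^{-x(b)}y.
\end{equation}

Put $\lambda=\kappa t/(2d)$ and $\eta=2L\|U_t\|/\lambda$. Let $\E_t$ average over the algorithm's randomization in round $t+1$, with the data and the new features held fixed. We claim that
\begin{equation}\label{eq:claim}
\lmin(I_t)\ge\lambda\quad\Longrightarrow\quad\E_tr_{t+1}\le\eta+\gamma L/\sqrt\lambda+\epsilon_{t+1}.
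\end{equation}
To prove this, assume $\lmin(I_t)\ge\lambda$. We may also assume $\eta<1$, since $r_{t+1}\le1$.

Moving from $\beta$ to $b$ multiplies each normalized weight in a risk set by at least $e^{-x(b)}$. A variance is the minimum over centers of a weighted sum of squares, so $V(s;b)\succeq e^{-x(b)}V(s)$. Hence
\begin{equation}\label{eq:curv}
\lmin(I_t(b))\ge\lambda e^{-x(b)}.
\end{equation}
Integrating along the segment from $\beta$ to $b$ gives the inequality that serves all three algorithms:
\begin{equation}\label{eq:key}
\begin{aligned}
-(b-\beta)^\top\nabla l_t(b)&\ge\lambda\|b-\beta\|^2\int_0^1e^{-\theta x(b)}d\theta-\|b-\beta\|\,\|U_t\|\\
&=\frac{\lambda}{4L^2}\,x(b)\{\phi(b)-\eta\}.
\end{aligned}
\end{equation}
The right side is positive on a large sphere around $\beta$, so $l_t$ has a local maximum inside it. By strict concavity, $\hat\beta_t$ exists and is unique. Taking $b=\hat\beta_t$ in \eqref{eq:key} yields
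\begin{equation}\label{eq:mle}
\phi(\hat\beta_t)\le\eta.
\end{equation}

\subsection{Proof of the claim for UCB}
By \eqref{eq:curv}, every exploration bonus lies between $0$ and $y=\gamma Le^{x(\hat\beta_t)/2}/\sqrt\lambda$. Thus $\Delta\le x(\hat\beta_t)+y$, and \eqref{eq:loss} and \eqref{eq:mle} give $r_{t+1}\le\eta+\gamma L/\sqrt\lambda$.

\subsection{Proof of the claim for TS}
Completing the square gives $(b-\beta)^\top\Sigma_0^{-1}(b-\mu_0)\ge-q/4$. Adding this to \eqref{eq:key},
\begin{equation}\label{eq:post}
-(b-\beta)^\top\nabla\log\pi_t(b)\ge\frac{\lambda}{4L^2}\,x(b)\{\phi(b)-\eta\}-\frac q4.
\end{equation}
For $b\sim\pi_t$, the left side has mean $-\int(b-\beta)^\top\nabla\pi_t(b)\,db=d$, by integration by parts. This is justified because $l_t\le0$ and $\nabla l_t$ is bounded, so $\pi_t$ and its gradient have Gaussian tails.

Since $\phi$ is an increasing function of $x$, the two have nonnegative covariance. Therefore
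\[
\E_tx\cdot(\E_t\phi-\eta)\le\E_t[x(\phi-\eta)]\le L^2(4d+q)/\lambda.
\]
If $\E_t\phi>\eta$, the left side is at least $(\E_t\phi-\eta)^2$, because $x\ge\phi$. In either case,
\[
\E_tr_{t+1}\le\E_t\phi\le\eta+L\sqrt{(4d+q)/\lambda}\le\eta+\gamma L/\sqrt\lambda.
\]

The Laplace approximation draws $\bar b+\zeta$, where $\bar b$ is the mode of $\pi_t$ and $\zeta\sim\mathcal N(0,\{I_t(\bar b)+\Sigma_0^{-1}\}^{-1})$. The left side of \eqref{eq:post} vanishes at $\bar b$, so in the same way $\phi(\bar b)\le\eta+L\sqrt{q/\lambda}$. By \eqref{eq:curv}, $\E_t\|\zeta\|\le e^{x(\bar b)/2}\sqrt{d/\lambda}$. Now \eqref{eq:loss}, with $b=\bar b$ and $y=2L\|\zeta\|$, gives \eqref{eq:claim}.

\subsection{Proof of the claim for EG}
The greedy action costs at most $\phi(\hat\beta_t)\le\eta$. The uniform choice occurs with probability $\epsilon_{t+1}$ and costs at most one.

\subsection{Summary}
Let $4h^2\le t<T$. By Markov's inequality and Theorem~\ref{thm:one},
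\[
\PP\{\lmin(I_t)<\lambda\}\le\PP\{\lmin(\tilde I_t)<2\lambda\}+32L^2\rho\sqrt t/\lambda,\qquad\E\eta\le26L^2\rho\sqrt t/\lambda.
\]
Combining these bounds with \eqref{eq:claim} and $r_{t+1}\le1$,
\[
\E r_{t+1}\le\frac{116L^2\rho\,d}{\kappa\sqrt t}+\gamma L\sqrt{\frac{2d}{\kappa t}}+\epsilon_{t+1}+\PP\{\lmin(\tilde I_t)<\kappa t/d\}.
\]
The rounds with $0\le t<4h^2$ cost at most $4h^2+1\le5h^2$ in total. Summing over the others, with $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, proves \eqref{eq:main}. Finally, $\rho$, $h$ and $\sum_t\epsilon_t$ are $O(\log T)$, and $\gamma=O(\sqrt{d\log T})$. With Assumption~\ref{as}.c, this gives $\mathrm{Regret}(T)=O(d\sqrt T\log T)$. \hfill$\square$

\end{document}
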